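# The Least Number of Auxiliary Variables for the Sum of Concave-Convex Ratios Problem

Claude

*Autonomous unpublished manuscript*

A sum of $p\ge 2$ positive concave-convex ratios is the maximum, over a rectangle of $p$ auxiliary variables, of functions that are concave in the original variable. This paper determines how many auxiliary variables such a representation needs in the worst case if it must preserve the connected components of all superlevel sets, on every compact convex feasible region. Firstly, the answer is $p$ if the representation is quasiconcave, or has a Lipschitz gradient, in the auxiliary variables. Then, it is shown to be exactly $\lceil p/2\rceil+1$ for continuously differentiable representations and $\min\{p,3\}$ for continuous ones. The corresponding numbers for quasiconcave subproblems are also found.

## 1. Introduction

The subject of this paper is the fractional program

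$$
\text{(P)}\qquad \max_{x\in X}\ f(x)=\sum_{i=1}^p\frac{f_i(x)}{g_i(x)},
$$

where $p\ge2$, the $f_i$ are concave and differentiable, the $g_i$ are convex and differentiable, and all are positive on a compact convex set $B$ in a Euclidean space. The feasible region $X$ is any nonempty compact convex subset of $B$. With $h_i=\sqrt{f_i}/g_i$, Zhou and Yang [1] use the biconcave function

$$
\Phi(x,u)=\sum_{i=1}^p\Big[2u_i\sqrt{f_i(x)}-u_i^2g_i(x)\Big]=f(x)-\sum_{i=1}^p g_i(x)\big(h_i(x)-u_i\big)^2. \tag{1}
$$

They maximize over $x$ by convex programming and branch on $u$, and they stress that branching involves only $p$ variables. Their reformulation has a second merit: it neither creates nor destroys peaks of the objective (Theorem 3 below). We ask *how few auxiliary variables a reformulation with this property can have*.

Square root substitutions of this kind go back to Benson [2, 3], and Freund and Jarre [4] give another reduction to $p$ variables. Shen and Yu [5] prove that the summand in (1) is unique, up to an affine change of $u_i$, among decoupled expressions quadratic in $u_i$. The Charnes–Cooper transformation [6] saves one variable; see, for example, [7]. To our knowledge, $p-1$ is the smallest branching dimension in this literature that depends on $p$ alone, and no lower bound has been given.

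A space-filling curve reduces any search to one variable [8], but it introduces false peaks. Keldysh [9] mapped the three-dimensional cube continuously onto cubes of higher dimension with connected fibres; see also [10]. Substituting such a map into (1) would already give a continuous peak-preserving reformulation with three variables. However, a map from a $k$-cube onto a $p$-cube has Hölder exponent at most $k/p$, a value recently shown to be attained [11, 12]. For $k<p$ it is never Lipschitz.

In this paper, the function (1) itself is replaced. First, we construct a *continuously differentiable* reformulation with $\lceil p/2\rceil+1$ auxiliary variables and convex subproblems that preserves all peaks. Second, we prove that this number is optimal. Finally, we find the optimal numbers under stronger and weaker regularity requirements. The results concern dimension, and no gain in running time is claimed.

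Several ideas are borrowed. Self-similar constructions that separate $C^1$ from $C^2$ behaviour are due to Whitney [13] and Kaufman [14]. Routing and counting thick tubes follows Kolmogorov and Barzdin; see [15]. We also use a series of Assouad's type [16], Shepard's interpolation [17], and the Euler formula argument that $K_7$ has no finite planar cover [18].

The paper is arranged as follows. Section 2 defines the equivalent programs and states the main theorem. Section 3 gives the construction, and Section 4 gives the lower bounds. Sections 5 and 6 contain examples and concluding remarks.

## 2. Equivalent Programs

**Definition 1.** A *transform* with $k$ auxiliary variables is a continuous function $\Psi:B\times H\to\mathbb R$, where $H\subset\mathbb R^k$ is a full-dimensional compact rectangle, such that

$$\max_{u\in H}\Psi(x,u)=f(x),\qquad x\in B.$$

It is a *concave* (*quasiconcave*) transform if every $\Psi(\cdot,u)$ is concave (quasiconcave). It is *faithful* if every set $\{u:\Psi(x,u)\ge\eta\}$ is connected. The empty set counts as connected.

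A transform turns (P) into

$$
\text{(P1)}\quad\max_{u\in H}\varphi(u),\qquad\text{where}\qquad (S_u)\quad\varphi(u)=\max_{x\in X}\Psi(x,u).
$$

A *peak* of height $\eta$ of a function is a component of its superlevel set at level $\eta$ on which it is identically $\eta$. Every strict local maximizer is a peak.

**Lemma 2.** *Let $F$ be continuous on a product $A\times H$ of compact metric spaces. Suppose that all superlevel sets of all $F(\cdot,u)$ and $F(a,\cdot)$ are connected. Then the projections induce bijections from the components of $\{F\ge\eta\}$ to those of $\{a:\max_uF(a,u)\ge\eta\}$ and to those of $\{u:\max_aF(a,u)\ge\eta\}$.*

*Proof.* Each projection is a continuous surjection between compact sets with connected fibres. If the preimage of a component split into two disjoint nonempty closed sets, each fibre would lie in one of them. Their images would then split the component. Hence preimages of components are connected. ∎

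**Theorem 3.** *Let $\Psi$ be a faithful quasiconcave transform. For every $X$ and $\eta$, the components of $\{x\in X:f(x)\ge\eta\}$ and of $\{u:\varphi(u)\ge\eta\}$ are in bijection. Corresponding components have equal maxima, and if $u$ lies in a component, then every solution of $(S_u)$ lies in the corresponding one. In particular, the peaks of (P) and (P1) correspond, with equal heights.*

*Conversely, if the numbers of components agree for all $X$ and $\eta$, then the transform is faithful.*

*Proof.* Apply Lemma 2 to $\Psi$ on $X\times H$. Both maxima equal the maximum of $\Psi$ on the associated component of $\{\Psi\ge\eta\}$. For the converse, take $X=\{x\}$. ∎

Throughout the paper,

$$d=p\ \text{ for concave transforms},\qquad d=p-1\ \text{ for quasiconcave transforms}.$$

**Proposition 4.** *In both classes there is a faithful $C^1$ transform with $d$ auxiliary variables that is quasiconcave in $u$ and has a Lipschitz gradient in $u$.*

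*Proof.* In the concave class, take (1) on a rectangle in $\mathbb R^p_+$ containing all vectors $(h_i(x))_i$. In the other class, take

$$
\Psi(x,u)=\frac{\big(\sqrt{f_p}+\sum_{i<p}u_i\sqrt{f_i}\big)^2}{g_p+\sum_{i<p}u_i^2g_i}
$$

on a rectangle in $\mathbb R_+^{p-1}$ containing all $(h_i/h_p)_{i<p}$. By the Cauchy–Schwarz inequality, its maximum over $u$ is $f$. The numerator is a nonnegative combination of the concave functions $\sqrt{f_if_j}$, so $\Psi$ is quasiconcave in $x$. As a function of $u$, $\sqrt\Psi$ is a positive affine function divided by a positive convex one, so it is quasiconcave. Both transforms are smooth in $u$, and quasiconcavity in $u$ implies faithfulness. ∎

Lipschitz and Hölder conditions in $u$ are always understood uniformly in $x$.

**Theorem 5.** *In either class, the least $k$ such that every problem with $p$ ratios has a faithful transform with $k$ auxiliary variables is*

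*(a) $d$, if $\Psi$ must be quasiconcave in $u$, and also if it must have a Lipschitz gradient in $u$;*

*(b) $\min\{d,\lceil d/2\rceil+1\}$, if $\Psi$ must be continuously differentiable in $(x,u)$;*

*(c) $\min\{d,3\}$, if only continuity is required.*

*Moreover, let $3\le k<d$ and $0<\gamma\le1$. Faithful transforms with $k$ auxiliary variables that are $\gamma$-Hölder in $u$ exist for all problems if $\gamma<2(k-1)/(d-1)$. They fail to exist for some problem if $\gamma>2(k-1)/(d-1)$.*

The proof is completed at the end of Section 4.

## 3. Construction of the Transform

Fix $3\le k<d$ and $0<\gamma<2(k-1)/(d-1)$. Thus $\gamma<2$, and $\gamma>1$ is allowed. Put $m=k-1$. Fix $0<L<U$ and a large integer $N\ge6U^2/L^2$. Positive constants $c,C$ may depend on all these parameters.

### 3.1. A Substitute for the Squared Distance

Let $\Sigma=\{0,\dots,N-1\}$ and $\kappa=(N+1)/N^2$. Let $\mathcal C\subset[0,1]$ be the Cantor set of numbers

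$$w=\kappa\sum_{j\ge1}\xi_jN^{-2(j-1)},\qquad \xi_j\in\Sigma.$$

We call the $\xi_j$ the digits of $w$. The set $\mathcal C$ is the union of the copies $\kappa\xi+N^{-2}\mathcal C$, $\xi\in\Sigma$, which are separated by gaps of length $1/N$.

**Lemma 6.** *There is a continuous $D:[0,1]\times(0,\infty)\to[0,\infty)$, with continuous $\partial_rD(w,r)$ and affine in $w$ on each gap of $\mathcal C$, such that the following hold.*

*(i) For each $w$, the function $a/b-bD(w,\sqrt a/b)$ is concave on $(0,\infty)^2$, nondecreasing in $a$, and nonincreasing in $b$.*

*(ii) $|D(w,r)-D(w',r)|\le C|w-w'|$ for $r\in[L,U]$.*

*(iii) For each $r\in[L,U]$ there is $w^*\in\mathcal C$ such that $D(w^*,r)=0$ and $D(\cdot,r)$ is nonincreasing on $[0,w^*]$ and nondecreasing on $[w^*,1]$.*

*Proof.* Divide $[L,U]$ repeatedly into $N$ equal parts. The digits of $w\in\mathcal C$ select nested closed intervals $I_j=I_j(w)$ of lengths $\tau_j=(U-L)N^{-j}$. Put $\chi_1(s)=s^2$ and $\chi_j(s)=\int_0^s2\min\{s',\tau_{j-1}\}\,ds'$ for $j\ge2$. Define

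$$
D(w,r)=\sum_{j\ge1}\psi_j(r),\qquad \psi_j(r)=\chi_j\big(\operatorname{dist}(r,I_j(w))\big),
$$

and interpolate affinely across the gaps. Each $\psi_j$ is convex and $C^1$, and $|\psi_j'|\le2\tau_{j-1}$ for $j\ge2$. Hence $D$ and $\partial_rD$ are continuous. Interpolation preserves (i)–(iii), so we verify them on $\mathcal C$.

(i) We have $\psi_1''=2$ outside $I_1$, and $\psi_j''=2$ on $I_{j-1}\setminus I_j$ for $j\ge2$. These sets cover the line except for one point, so $r^2-D(w,r)$ is concave.

Consider its tangent line at $r>0$. If $y$ is the point of $I_1$ nearest to $r$, then the tangent of $r^2-\psi_1$ has slope $2y\ge2L$ and intercept $-y^2\le-L^2$. For $j\ge2$, the intercept $\psi_j-r\psi_j'$ is nonnegative unless $r$ exceeds the right endpoint $y_j$ of $I_j$. In that case it equals $-2sy_j-s^2\ge-3U\tau_{j-1}$, where $s=\min\{r-y_j,\tau_{j-1}\}$.

Since $\sum_{j\ge2}\tau_{j-1}\le2U/N$, the tangent of $r^2-D$ has slope at least $2L-4U/N\ge0$ and intercept at most $-L^2+6U^2/N\le0$. Thus $r^2-D$ is a minimum of functions $\sigma r-\sigma'$ with $\sigma,\sigma'\ge0$. The function in (i) is the minimum of the corresponding functions $\sigma\sqrt a-\sigma'b$.

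(ii) Let $w,w'$ share exactly their first $n$ digits. Then $|w-w'|\ge N^{-2n-1}$. For $j>n$, the intervals $I_j(w)$ and $I_j(w')$ differ by a translation of length at most $\tau_n$. Therefore

$$|D(w,r)-D(w',r)|\le\tau_n\sum_{j>n}2\tau_{j-1}\le4\tau_n^2\le 4N(U-L)^2|w-w'|.$$

(iii) Choose $w^*$ with $r\in I_j(w^*)$ for all $j$. As $w$ increases, $I_j(w)$ moves to the right. Hence each $\operatorname{dist}(r,I_j(w))$ has the stated monotonicity. ∎

An auxiliary displacement of order $\tau^2$ now moves the zero of $D$ by a distance of order $\tau$. This is the source of the factor $1/2$ in Theorem 5(b).

### 3.2. A Network in $\mathbb R^k$

By Lemma 6(iii), the coordinates of $w\in\mathcal C^d$ can be improved one at a time. We therefore need only the axis-parallel lines through $\mathcal C^d$, and we now place copies of these lines in $\mathbb R^k$. Put

$$\lambda=N^{-2/\gamma},\qquad\mu=\frac1{2d(N-1)+3},\qquad K=6\sqrt m+1.$$

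The choice of $\gamma$ gives $N^{d-1}\lambda^m\to0$ and $N\lambda\to0$ as $N\to\infty$. In particular, we may assume $\lambda<\mu$ and $N^{-2}<\mu$.

For $s=0,\dots,d(N-1)$, let $J_s=[(2s+1)\mu,(2s+2)\mu]\subset(0,1)$. Let $T:[0,1]\to[0,1]$ map each $J_s$ increasingly and affinely onto $[0,1]$, and let $T=0$ elsewhere.

A *row* of direction $i$ is a set of $N$ points of $\Sigma^d$ that differ only in coordinate $i$. A row *visits* its point $\xi$ at the times $t\in J_{|\xi|}$, where $|\xi|$ is the sum of the coordinates. Two distinct rows *meet* at time $t$ if they visit a common point at that time.

**Lemma 7.** *For large $N$ there are smooth paths $P_e:[0,1]\to[-1,2]^m$, one for each row $e$, with the following properties.*

*(i) $P_e=P_e(0)$ near $0$ and near $1$. If $e$ has a larger direction than $e'$, then the first coordinate of $P_e(0)-P_{e'}(0)$ is at least $1/(2d)$.*

*(ii) If $e,e'$ meet at time $t$, then $P_e(t)=P_{e'}(t)$.*

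*(iii) Suppose that $e\ne e'$ do not meet at time $t$ and $|P_e(t)-P_{e'}(t)|<K\lambda$. Then $t\notin\bigcup_sJ_s$, their directions differ, and the path of the row with the larger direction has first coordinate at least that of the other.*

*Proof.* Give each row of direction $i$ a *home* $P_e(0)$ in

$$\Big[\frac{i-1}d,\frac{2i-1}{2d}\Big]\times[0,1]^{m-1}.$$

There are $dN^{d-1}$ rows, and $N^{d-1}\lambda^m\to0$. So we can make the closed balls of radius $K\lambda$ about the homes disjoint and contained in $(-1,2)^m$. Their complement in this cube is connected, because $m\ge2$.

In the time interval of length $\mu/3$ before $J_s$, treat in turn each $\xi$ with $|\xi|=s$. The rows of directions $2,\dots,d$ through $\xi$ move, one at a time and in this order, to the home of the row of direction $1$ through $\xi$. A moving row leaves its own ball and avoids all other balls until it reaches the target ball. It enters along the radius on the positive side of the first axis. No conflict occurs, since a row has at most one point with $|\xi|=s$.

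All rows rest during $J_s$. In the next interval of length $\mu/3$ the motion is reversed. Polygonal routes, traversed with smooth stops at the corners, give smooth paths.

Properties (i) and (ii) are immediate. At any time, all rows but at most one rest at homes. Two rows closer than $K\lambda$ therefore either rest at the same home, or one is on the final radius while the other, of smaller direction, rests at its centre. This gives (iii). ∎

A *thread* is a sequence $\ell=(e_1,e_2,\dots)$ of rows with a common direction. The threads form a compact space in the product topology. Write $\ell^+=(e_2,e_3,\dots)$, and define

$$
\pi_\ell(t)=\sum_{j\ge1}\lambda^{j-1}P_{e_j}(T^{j-1}t)\in[-2,4]^m,\qquad Z=\{(\pi_\ell(t),t):\ \ell\text{ a thread},\ 0\le t\le1\}. \tag{2}
$$

We also attach a label $w_\ell(t)\in[0,1]^d$ to a thread of direction $i$. For $i'\ne i$, the coordinate $w_{\ell,i'}$ is the constant in $\mathcal C$ whose $j$th digit is the common $i'$th coordinate of the points of $e_j$. We require

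$$
w_\ell(t)=\kappa\xi+N^{-2}w_{\ell^+}(Tt)\qquad\text{when $e_1$ visits $\xi$ at time $t$}. \tag{3}
$$

The coordinate $w_{\ell,i}$ is $0$ before the first visit of $e_1$ and $1$ after the last. Between consecutive visits, it crosses the corresponding gap of $\mathcal C$ along a rescaled copy of $3s^2-2s^3$.

These rules determine $w_{\ell,i}$. Indeed, consider families of nondecreasing $C^1$ functions running from $0$ to $1$, whose derivatives vanish at both ends and are continuous in $(\ell,t)$. The rules map this set to itself. They contract the uniform distance between derivatives by the factor $N^{-2}/\mu<1$, so they have a unique fixed point.

**Lemma 8.** *The following statements hold.*

*(i) $\pi_\ell$, $w_\ell$, and their $t$-derivatives are continuous in $(\ell,t)$. If $w_{\ell,i}(t)\in\mathcal C$, then $w_{\ell,i}'(t)=0$.*

*(ii) If $\ell,\ell'$ have the same direction and first differ in position $n+1$, then*

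$$\lambda^{n+1}\le|\pi_\ell(t)-\pi_{\ell'}(t)|\le6\sqrt m\,\lambda^n.$$

*(iii) For all threads, $|w_\ell(t)-w_{\ell'}(t)|\le C|\pi_\ell(t)-\pi_{\ell'}(t)|^\gamma$. If $\ell\ne\ell'$ and $\pi_\ell(t)=\pi_{\ell'}(t)$, then $w_\ell(t)\in\mathcal C^d$.*

*(iv) Let $\omega\in\mathcal C^d$ have digit vectors $\xi_1,\xi_2,\ldots\in\Sigma^d$. The graphs of $\pi_\ell$ for the $d$ threads with $\xi_j\in e_j$ for all $j$ have a common point $u(\omega)$, at which their labels equal $\omega$.*

*Proof.* (i) By Lemma 7(i) and induction, $P_e\circ T^j$ is smooth, with derivative at most $C\mu^{-j}$. Since $\lambda<\mu$, the series (2) converges in $C^1$, uniformly in $\ell$. Let $S$ be the supremum of $w'_{\ell,i}(t)$ over all cases with $w_{\ell,i}(t)\in\mathcal C$. The defining rules give $S\le(N^{-2}/\mu)S$, so $S=0$.

(ii) The first $n$ terms of (2) agree. By Lemma 7(iii), the next terms differ by at least $K\lambda^{n+1}$. The remaining terms together differ by at most $6\sqrt m\,\lambda^{n+1}$. The upper bound follows from the same geometric sum.

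(iii) Since $\lambda^\gamma=N^{-2}$, it suffices, when $\pi_\ell(t)\neq\pi_{\ell'}(t)$, to find $n$ with

$$
|w_\ell(t)-w_{\ell'}(t)|_\infty\le N^{-2n},\qquad|\pi_\ell(t)-\pi_{\ell'}(t)|\ge\frac{\lambda^{n+1}}{2d}. \tag{4}
$$

For distinct threads of equal direction, take $n$ as in (ii). The first inequality follows by induction from the rules defining the labels.

Now let $\ell$ have the larger direction. Let $n$ be the number of consecutive indices $j=1,2,\dots$ for which $e_j,e_j'$ meet at time $T^{j-1}t$. If $n=\infty$, then the positions coincide, and by (3) the labels coincide and lie in $\mathcal C^d$.

If $n<\infty$, then (3) gives the first inequality in (4), and the first $n$ terms of (2) agree. If the next terms differ by at least $K\lambda^{n+1}$, we argue as in (ii). Otherwise, Lemma 7(iii) shows that their difference has nonnegative first coordinate and that $T^{n+1}t=0$. All later terms are then evaluated at $0$, and Lemma 7(i) gives the second inequality in (4).

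(iv) By nested intervals, there is $t$ with $T^{j-1}t\in J_{|\xi_j|}$ for all $j$. Apply Lemma 7(ii) and (3). ∎

### 3.3. Extension to a Rectangle

Let $H=[-5,5]^m\times[0,1]$ and write $u=(z,t)$. The function $\delta(u)=\min_\ell|z-\pi_\ell(t)|$ is Lipschitz and vanishes exactly on $Z$.

Let $\nu$ be the law of a thread with a uniformly random direction and independent uniformly random rows of that direction. Put $\alpha=\gamma(d-1)/2<m$. Prescribing the direction and the first $n$ rows gives a set of measure $\lambda^{n\alpha}/d$.

Fix $t$. By Lemma 8(ii), the threads with $\pi_\ell(t)$ in a given ball of radius $s$ have measure at most $Cs^\alpha$. They have measure at least $cs^\alpha$ if the centre is some $\pi_{\ell'}(t)$ and $s\le\operatorname{diam}H$. Summation over dyadic annuli gives, for each $q>\alpha$,

$$
\int|z-\pi_\ell(t)|^{-q}\,d\nu(\ell)\asymp\delta(u)^{\alpha-q},\qquad u\in H\setminus Z, \tag{5}
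$$

where $\asymp$ denotes two-sided bounds with constants independent of $u$.

Take $q=m+2$ and $\beta=\gamma/(q-\alpha)$. Put $G_{\ell,i}(t,r)=D(w_{\ell,i}(t),r)$. For $u\notin Z$, let $V(u)$ be the integral in (5), and set

$$
W_\ell(u)=\frac{|z-\pi_\ell(t)|^{-q}}{V(u)},\qquad D_i(u,r)=\int W_\ell(u)\,G_{\ell,i}(t,r)\,d\nu(\ell),\qquad\rho(u)=V(u)^{-\beta}.
$$

For $u=(\pi_\ell(t),t)\in Z$, set $D_i(u,r)=G_{\ell,i}(t,r)$ and $\rho(u)=0$. This is unambiguous by Lemma 8(iii).

**Lemma 9.** *Uniformly for $r\in[L,U]$ and $u\notin Z$,*

$$
\rho\asymp\delta^\gamma,\qquad|\nabla_zD_i|\le C\delta^{\gamma-1},\qquad|\Delta_zD_i|\le C\delta^{\gamma-2}. \tag{6}
$$

*The functions $D_i$ and $\rho$ are continuous on $H\times[L,U]$. They are uniformly $\gamma$-Hölder in $u$ if $\gamma\le1$, and they are $C^1$ if $\gamma>1$.*

*Proof.* From (5) we obtain $\rho\asymp\delta^\gamma$ and, because $q-\gamma>\alpha$,

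$$
\int W_\ell\,|z-\pi_\ell(t)|^\gamma\,d\nu\le C\delta^\gamma. \tag{7}
$$

Lemmas 6(ii) and 8(iii) give $|G_{\ell,i}-G_{\ell',i}|\le C|\pi_\ell-\pi_{\ell'}|^\gamma$. Hence, for every thread $\ell$ and every $u\in H$,

$$
|D_i(u,r)-G_{\ell,i}(t,r)|+\rho(u)\le C|z-\pi_\ell(t)|^\gamma. \tag{8}
$$

This proves continuity at points of $Z$. By Lemmas 6 and 8(i), $\partial_tG_{\ell,i}$ exists, is continuous in $(\ell,t,r)$, and vanishes where $w_{\ell,i}(t)\in\mathcal C$.

Direct differentiation gives $|\nabla_uW_\ell|\le CW_\ell/\delta$ and $|\Delta_zW_\ell|\le CW_\ell/\delta^2$. These derivatives have integral zero, because $\int W_\ell\,d\nu=1$. When integrating $G_{\ell,i}$ against them, we may therefore subtract its value at a thread attaining $\delta(u)$. Together with (7), this yields (6) and

$$
\Big|\partial_tD_i-\int W_\ell\,\partial_tG_{\ell,i}\,d\nu\Big|+|\nabla_u\rho|\le C\delta^{\gamma-1}. \tag{9}
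$$

Let $\gamma\le1$. If $|u-u'|\le c\,\delta(u)$ with $c$ small, integrate the gradient bound $C\delta^{\gamma-1}$ along the segment. Otherwise, apply (8) at both points with a thread attaining $\delta(u)$, and use that $G_{\ell,i}$ is Lipschitz in $t$. Both cases give the Hölder estimate.

Let $\gamma>1$. At a point $(\pi_\ell(t),t)$, inequality (8) shows that $\nabla_u\rho=0$, $\nabla_zD_i=0$, and $\partial_tD_i=\partial_tG_{\ell,i}$. By Lemma 8(i) and (iii), $\partial_tG_{\ell,i}$ and $\partial_rG_{\ell,i}$ depend only on $r$ and the point of $Z$. By compactness, they are continuous on $Z\times[L,U]$.

By (7), the threads with $|z-\pi_\ell(t)|>s$ have total weight at most $C(\delta/s)^\gamma$. So the weighted averages of these two derivatives extend continuously to $Z$. In view of (6) and (9), all first partial derivatives are continuous. ∎

**Theorem 10.** *Let $Q\subset(0,\infty)^{2d}$ be compact, and choose $L,U$ so that $L<\sqrt{a_i}/b_i<U$ for all $(a,b)\in Q$ and all $i$. Define*

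$$
\Theta(a,b,u)=\sum_{i=1}^d\Big[\frac{a_i}{b_i}-b_iD_i\Big(u,\frac{\sqrt{a_i}}{b_i}\Big)\Big]-M\rho(u).
$$

*Then $\Theta(\cdot,\cdot,u)$ is concave on $(0,\infty)^{2d}$, nondecreasing in $a$, and nonincreasing in $b$. If $M$ is large, then for every $(a,b)\in Q$ the function $\Theta(a,b,\cdot)$ has maximum $\sum_ia_i/b_i$ and connected superlevel sets.*

*Proof.* The first assertion follows from Lemma 6(i) by averaging. Fix $(a,b)\in Q$, put $r_i=\sqrt{a_i}/b_i$, and let

$$F(u)=\sum_ib_iD_i(u,r_i)+M\rho(u)\ge0.$$

We must show that $F$ has a zero and connected sublevel sets.

*Step 1: descent within $Z$.* Choose $w_i^*$ for $r_i$ by Lemma 6(iii), and put $u^*=u(w^*)$. Then $F(u^*)=0$.

Start at any point of $Z$, on a thread of direction $i$. Let $\omega\in\mathcal C^d$ be its label with coordinate $i$ replaced by $w_i^*$. By Lemma 8(iv), the graph of this thread passes through $u(\omega)$. As we follow it there, coordinate $i$ of the label moves monotonically to $w_i^*$ and the others stay fixed. Thus $F$ does not increase. At $u(\omega)$, switch to a thread of another direction and repeat. After $d$ moves we reach $u^*$.

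*Step 2: every local minimizer $z$ of $F(\cdot,t)$ on $[-5,5]^m$ satisfies $(z,t)\in Z$.* On a face $z_j=\pm5$ we have $\pm(z_j-\pi_{\ell,j}(t))\ge1$ for every $\ell$. The outward derivative of $\rho$ is therefore at least $c$. By (6), that of $F$ is positive for large $M$, which excludes boundary points.

At an interior point outside $Z$, the identity $\Delta_z|z|^{-q}=4q|z|^{-q-2}$ and (5) give $\Delta_zV/V\ge c\,\delta^{-2}$. Also,

$$
\Delta_z\rho=-\beta\rho\,\frac{\Delta_zV}V+\frac{\beta+1}\beta\,\frac{|\nabla_z\rho|^2}\rho.
$$

If $\nabla_zF=0$, then $|\nabla_z\rho|\le C\delta^{\gamma-1}/M$ by (6). Consequently,

$$\Delta_zF\le\Big(C-cM+\frac CM\Big)\delta^{\gamma-2}<0$$

for large $M$, uniformly over $Q$. Such a point is not a local minimizer.

*Step 3: connectedness.* Let $F(z,t)<\eta$. The component of $\{z':F(z',t)<\eta\}$ containing $z$ is relatively open, and $F(\cdot,t)=\eta$ on its relative boundary. It therefore contains a local minimizer. By Step 2, this gives a point of $Z$, and Step 1 joins that point to $u^*$ within $\{F<\eta\}$. So $\{F<\eta\}$ is connected.

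Finally, $\{F\le\eta\}$ is the intersection of the nested compact connected sets $\overline{\{F<\eta'\}}$, $\eta'>\eta$. Hence it is connected. ∎

**Theorem 11.** *Let $3\le k<d$ and $0<\gamma<2(k-1)/(d-1)$. In either class, every problem has a faithful transform with $k$ auxiliary variables that is $\gamma$-Hölder in $u$ if $\gamma\le1$ and is $C^1$ if $\gamma>1$. Each subproblem $(S_u)$ is equivalent to one convex program.*

*Proof.* Write $\mathbf f=(f_1,\dots,f_d)$ and $\mathbf g=(g_1,\dots,g_d)$. These maps are $C^1$, since differentiable convex functions are $C^1$. In the concave class, take $\Psi(x,u)=\Theta(\mathbf f(x),\mathbf g(x),u)$ and apply Lemma 9 and Theorem 10.

In the quasiconcave class, choose a compact interval $A\subset(0,\infty)$ containing all values of $f_p/g_p^2$ on $B$. Let $Q$ contain all $(\theta\mathbf f(x),\theta\mathbf g(x))$ with $\theta\in A$ and $x\in B$. Put

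$$
\Psi(x,u)=\max_{\theta\in A}\Big\{2\sqrt{\theta f_p(x)}-\theta g_p(x)+\Theta\big(\theta\mathbf f(x),\theta\mathbf g(x),u\big)\Big\}.
$$

Perspectives preserve concavity and convexity, so the expression in braces is concave in the variables $(\theta x,\theta)$. Thus $(S_u)$ is a convex program in these variables. The map $(x',\theta)\mapsto x'/\theta$ takes convex sets to convex sets, so $\Psi(\cdot,u)$ is quasiconcave.

For fixed $x$, the maximum of the braces over $u$ is

$$2\sqrt{\theta f_p}-\theta g_p+\sum_{i<p}\frac{f_i}{g_i}.$$

This is concave in $\theta$ and has maximum $f(x)$. Lemma 2, applied on $A\times H$, shows that $\Psi$ is faithful.

Maximization over $\theta$ preserves the Hölder bound. The maximizing $\theta$ is unique by strict concavity, so Danskin's theorem shows that $\Psi$ is $C^1$ when $\gamma>1$. ∎

## 4. Lower Bounds

### 4.1. Test Problems

Let $Y=[1,2]^d$. In the concave class, take

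$$B=Y,\qquad f(x)=\sum_{i\le p}\frac1{x_i},\qquad x(y)=y.$$

In the quasiconcave class, take

$$B=Y\times[1,p],\qquad f(x)=\sum_{i<p}\frac1{x_i}+\frac{x_p}1,\qquad x(y)=\Big(y,\ p-\sum_{i<p}\frac1{y_i}\Big),$$

so that $f(x(y))=p$. Let $\Psi$ be any transform of the relevant class for the test problem. Put

$$E(y,u)=f(x(y))-\Psi(x(y),u)\ge0.$$

Call $u$ a *zero for $y$* if $E(y,u)=0$. Every $y\in Y$ has a zero.

**Lemma 12.** *For all $y,y'\in Y$ and $u\in H$,*

$$\max\{E(y,u),E(y',u)\}\ge|y-y'|^2/32. \tag{10}$$

*Proof.* For $s,s'\in[1,2]$,

$$\frac12\Big(\frac1s+\frac1{s'}\Big)-\frac2{s+s'}=\frac{(s-s')^2}{2ss'(s+s')}\ge\frac{(s-s')^2}{32}.$$

Let $\bar f$ be the average of $f(x(y))$ and $f(x(y'))$. At the midpoint $\bar x$ of $x(y)$ and $x(y')$ we get $\Psi(\bar x,u)\le f(\bar x)\le\bar f-|y-y'|^2/32$. On the other hand, $\Psi(\bar x,u)\ge\bar f-\max\{E(y,u),E(y',u)\}$. This follows from concavity in the first class, and from quasiconcavity and $f(x(y))\equiv p$ in the second. ∎

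**Theorem 13.** *If $\Psi$ is quasiconcave in $u$, or has a Lipschitz gradient in $u$, then $k\ge d$. If $\Psi$ is Lipschitz in $u$, then $k\ge d/2$. Faithfulness is not assumed here.*

*Proof.* Suppose that $\Psi$ is quasiconcave in $u$. Finitely many open sets $\{y:E(y,u_j)<1/32\}$ cover $Y$. Combining the $u_j$ with a subordinate partition of unity gives a continuous map $\hat u:Y\to H$ with $E(y,\hat u(y))<1/32$. If $k<d$, the Borsuk–Ulam theorem gives antipodal points of the sphere inscribed in $Y$ with the same image. They are at distance $1$, contrary to (10).

Next take the uniform grid of $(n+1)^k$ points in $H$. If $u$ is a zero for $y$, there is a grid point $u'$ within $C/n$ of $u$ on the smallest face of $H$ containing $u$. If the gradient is Lipschitz, then $E(y,u')\le C/n^2$, since the derivatives along that face vanish at $u$. By (10), $Y$ is covered by $(n+1)^k$ sets of diameter at most $C/n$, and so $k\ge d$. If $\Psi$ is only Lipschitz, the diameters are at most $C/\sqrt n$, and so $k\ge d/2$. ∎

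### 4.2. Lifting Connected Sets

The remaining bounds need less than faithfulness. Call $\Psi$ *trap-free* if every component of every set $\{u:\Psi(x,u)>\eta\}$ contains a global maximizer of $\Psi(x,\cdot)$. Every faithful transform is trap-free, because these sets are then nested unions of connected sets. **In Lemmas 14 and 15 and Theorems 16 and 17, $\Psi$ is trap-free.**

For a compact connected $\Gamma\subset Y$ and $\varepsilon>0$, define the relatively open set

$$O_\varepsilon(\Gamma)=\{u\in H:\min_{y\in\Gamma}E(y,u)<\varepsilon\}.$$

**Lemma 14.** *The set $O_\varepsilon(\Gamma)$ has finitely many components, and each contains a zero for every $y\in\Gamma$.*

*Proof.* Let $O$ be a component. If $u\in O$, $y\in\Gamma$, and $E(y,u)<\varepsilon$, then the component of $\{E(y,\cdot)<\varepsilon\}$ through $u$ lies in $O$ and contains a zero for $y$. Thus $O$ contains a zero for some $y\in\Gamma$.

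By uniform continuity, a zero $u$ for $y$ satisfies $E(y',u)<\varepsilon$ for all $y'$ within a fixed distance of $y$. The same argument gives zeros in $O$ for all such $y'\in\Gamma$, and hence for all of the connected set $\Gamma$.

Finally, the compact set of zeros for one fixed $y\in\Gamma$ is covered by the disjoint open components and meets each of them. So there are finitely many. ∎

**Lemma 15.** *Let $d\ge2$. There are pairwise disjoint compact connected sets $K_\zeta\subset H$, $\zeta\in[1,2]^{d-1}$, such that $K_\zeta$ consists of zeros for points of $\Gamma_\zeta=\{\zeta\}\times[1,2]$ and contains zeros for both endpoints. No $K_\zeta$ is a single point.*

*Proof.* Fix a zero for $(\zeta,1)$. For each $\varepsilon>0$, take the closure of the component of $O_\varepsilon(\Gamma_\zeta)$ containing it. Let $K_\zeta$ be the intersection of these nested sets. It is compact and connected, and $\min_{y\in\Gamma_\zeta}E(y,\cdot)$ vanishes on it. By Lemma 14 and compactness, it contains a zero for $(\zeta,2)$. By (10), no $u$ is a zero for two different points, which gives the other assertions. ∎

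**Theorem 16.** *We have $k\ge\min\{d,3\}$.*

*Proof.* An interval cannot contain uncountably many disjoint nondegenerate intervals. So Lemma 15 excludes $k=1$ when $d\ge2$. It remains to exclude $k=2$ when $d\ge3$.

Draw the complete graph on seven vertices in $Y$, with straight edges and no crossings. Cut each edge into three closed segments. Let $\Gamma_i$ be the union of the six segments at vertex $i$, and let $\Gamma_{ij}$ be the middle segment of edge $ij$. By (10), for small $\varepsilon$, disjoint sets among these have disjoint sets $O_\varepsilon$. Denote the latter by $O_i$ and $O_{ij}$.

Apply Lemma 14 at the two endpoints of $\Gamma_{ij}$. It shows that each component of $O_i$ is joined to $O_j$ by a polygonal path in $O_{ij}$. Choose one such path for each component and each $j\ne i$. Inside each component of each $O_i$, join all path endpoints lying there by a connected polygonal set.

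After subdivision, the union of all these sets is a finite plane graph. Let $V_i$ be its vertices on the joining sets in $O_i$, and let $V_{ij}$ be its vertices on the chosen paths in $O_{ij}$. The only possible overlaps among these vertex sets are those of $V_{ij}$ with $V_i$ and $V_j$.

Give $V_i$ the colour $i$. For $i<j$, give colour $i$ to every vertex that can be joined to $V_i$ by a path with all its vertices in $V_{ij}\setminus V_j$. Give the other vertices of $V_{ij}$ colour $j$. Call a component of the subgraph of colour $i$ a *block* if it meets $V_i$. Each block contains a whole joining set.

Let $i<j$. A chosen path from a block of colour $i$ towards $V_j$ keeps colour $i$ until it first reaches $V_j$, where it enters a block of colour $j$. A chosen path from a block of colour $j$ towards $V_i$ has a first vertex of colour $i$. That vertex belongs to a block, by the colouring rule.

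Thus each block is adjacent to blocks of all six other colours. Contract the blocks and delete the remaining vertices. The resulting finite simple planar graph has minimum degree at least $6$, which contradicts Euler's formula. ∎

**Theorem 17.** *Let $d\ge2$. If $\Psi$ is $\gamma$-Hölder in $u$, with $0<\gamma\le1$, then $\gamma(d-1)\le2(k-1)$. If $\nabla_u\Psi$ exists and is continuous on $B\times H$, then $d-1<2(k-1)$.*

*Proof.* If a compact connected subset of $\mathbb R^k$ has diameter at least $\sigma$, then its $s$-neighbourhood has volume at least $c\,\sigma s^{k-1}$. This follows by slicing with the hyperplanes orthogonal to a diameter.

If $u,u'$ are zeros for $y,y'$, then (10) gives

$$|y-y'|^2/32\le E(y,u')\le C|u-u'|^\gamma. \tag{11}$$

Choose $n^{d-1}$ points $\zeta$ at mutual distances at least $1/n$. By (11), the sets $K_\zeta$ have diameters at least a constant $c_0>0$ and mutual distances at least $cn^{-2/\gamma}$. Comparing the volumes of disjoint neighbourhoods gives

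$$n^{d-1}\,n^{-2(k-1)/\gamma}\le C.$$

Letting $n\to\infty$ proves the first assertion.

Now let $\nabla_u\Psi$ be continuous. The first assertion applies with $\gamma=1$, so we need only exclude $d-1=2(k-1)$. Assume this equality, and fix $0<\sigma<\min\{c_0,1\}$.

First consider the sets $K_\zeta$ lying within distance $\sigma$ of $\partial H$. For large $n$, their disjoint neighbourhoods of radius $cn^{-2}$ lie in a region of volume at most $C\sigma$. There are therefore at most $C_1\sigma n^{d-1}$ of them, with $C_1$ independent of $\sigma$.

Every other $K_\zeta$ has a point at distance greater than $\sigma$ from $\partial H$. Intersect $K_\zeta$ with the closed ball of radius $\sigma/2$ about this point, and let $K_\zeta'$ be the component containing the centre. Since $K_\zeta$ leaves the ball, the boundary bumping theorem shows that $K'_\zeta$ reaches its boundary. So $K_\zeta'$ has diameter at least $\sigma/2$ and lies in the interior of $H$.

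At an interior zero $u$ for $y$ we have $\nabla_uE(y,u)=0$. Uniform continuity of the gradient then improves the right side of (11) to $o(|u-u'|)$, uniformly. Hence the sets $K_\zeta'$ have mutual distances at least some $s_n\le1$ with $n^2s_n\to\infty$. Their number is at most $C\sigma^{-1}s_n^{-(k-1)}=o(n^{d-1})$.

Adding the two counts gives $1\le C_1\sigma+o(1)$, which is false for small $\sigma$. ∎

*Proof of Theorem 5.* Part (a) follows from Proposition 4 and Theorem 13. For $d\le3$, parts (b) and (c) follow from Proposition 4 and Theorem 16.

Let $d\ge4$. The least integer $k$ with $2(k-1)>d-1$ is $\lceil d/2\rceil+1$, and it satisfies $3\le k<d$. Theorem 11 with $\gamma>1$ and Theorem 17 give (b). Theorem 11 with $k=3$ and small $\gamma$, together with Theorem 16, gives (c). The Hölder statement follows from Theorems 11 and 17. ∎

## 5. Examples

**Example 18.** Table 1 lists the values given by Theorem 5. In each entry, the first number is for concave transforms and the second is for quasiconcave transforms.

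TABLE 1: Least number of auxiliary variables of a faithful transform.

| Requirement | $p=2$ | $p=3$ | $p=4$ | $p=5$ | $p=10$ | $p=20$ |
|---|---|---|---|---|---|---|
| Quasiconcave in $u$, or Lipschitz gradient | 2, 1 | 3, 2 | 4, 3 | 5, 4 | 10, 9 | 20, 19 |
| Continuously differentiable | 2, 1 | 3, 2 | 3, 3 | 4, 3 | 6, 6 | 11, 11 |
| Continuous | 2, 1 | 3, 2 | 3, 3 | 3, 3 | 3, 3 | 3, 3 |

For every $p\ge5$, a faithful $C^1$ quasiconcave transform needs only $\lfloor p/2\rfloor+1<p-1$ variables. By Theorem 13, giving up faithfulness could save at most one more variable in the $C^1$ class.

**Example 19.** Suppose that $\Psi$ is only required to be Lipschitz in $u$. This makes $\varphi$ Lipschitz, so one convex program bounds $\varphi$ on a subrectangle, and rectangular bisection can be applied to (P1). For even $d\ge4$, Theorems 11 and 17 show that the least number of variables of such a faithful transform is $d/2+1$. For odd $d\ge5$, it is either $(d+1)/2$ or $(d+3)/2$, and our arguments do not decide which.

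## 6. Conclusion

The dimension $p$ used by Zhou and Yang is optimal for biconcave transforms. Convex subproblems and preservation of peaks do not force it. Concave transforms with these properties need exactly $\lceil p/2\rceil+1$ auxiliary variables in the worst case if they are continuously differentiable and faithful, and $\min\{p,3\}$ if they are continuous and faithful.

Faithfulness controls the components of superlevel sets. It does not exclude additional stationary points, or flat pieces of $\varphi$ that consist of nonstrict local maximizers outside the peaks. The constants of the construction are large, and the critical Hölder exponent $\gamma=2(k-1)/(d-1)$ remains undecided.
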